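# Loopy Belief Propagation: Convergence from One-Sided Bounds on the Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convergence conditions for loopy belief propagation (BP) measure each potential by its dynamic range. A potential which penalizes a few pairs of states is then rated as strong as one which penalizes half of them, and a potential with a zero has infinite strength. We measure message errors instead by a ratio of power means, and prove a sharp contraction inequality for this measure. It follows that BP converges from every positive initialization if some fixed point has beliefs satisfying $(1-\epsilon_{st})b_{st}\le b_sb_t$, where the $\epsilon_{st}$ at each node sum to less than one. The graph, the finite alphabets and the potentials are arbitrary, and the constant one is optimal. We also give two conditions which need no fixed point. One is within an additive constant of the optimal degree bound. The other strictly extends the conditions of Ihler, Fisher and Willsky and of Mooij and Kappen for positive pairwise potentials.

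**Keywords:** belief propagation, sum-product, convergence, power means, hard constraints

## 1. Introduction

Belief propagation computes exact marginals on trees and is widely used to approximate them on graphs with cycles. There its messages may oscillate, or settle on a limit which depends on the initialization. Tatikonda and Jordan (2002) gave a condition excluding this behavior, and Heskes (2004) gave conditions for a unique fixed point. Ihler, Fisher and Willsky (2005) obtained a better convergence condition by following the dynamic range of a message error through the BP equations. Mooij and Kappen (2007) proved a spectral version of that condition.

These conditions are tight for symmetric attractive binary models on regular graphs, but they can be very conservative for larger alphabets. They rate a potential by its worst $2\times2$ submatrix, however unlikely the states involved may be. Mooij and Kappen take local evidence into account only for binary variables.

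Much more is known for one family, the antiferromagnetic Potts model, whose BP recursion has been studied on trees. After work of Jonasson (2002), Galanis et al. (2018), de Boer et al. (2023) and Bencs et al. (2023), its conjectured uniqueness threshold on regular trees was established by Wu, Xu and Yang (2026). That result concerns a single, fully symmetric potential repeated on every edge.

We show that the Potts threshold is one instance of a convergence condition for all pairwise models. The condition assumes no symmetry, allows every edge its own potential and strength, and permits zeros.

Section 2 fixes notation and Section 3 summarizes the results. Section 4 introduces the error measure, and Section 5 applies it to graphs with cycles. Section 6 uses a second measure, the variance of an infinitesimal error, to obtain conditions stated directly in terms of the potentials.

## 2. Graphical Models

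We consider a finite simple graph with edge set $\mathcal E$, neighborhoods $\Gamma_t$ and maximum degree $\Delta$. Each variable $x_t$ takes finitely many values, and the model is specified by the product

$$\prod_{(s,t)\in\mathcal E}\psi_{st}(x_s,x_t)\prod_t\psi_t(x_t).$$

The $\psi_t$ are positive. The $\psi_{st}$ are nonnegative, with no row or column identically zero.

### 2.1 Belief Propagation

The parallel BP iteration is

$$M^i_{ts}(x_t)\propto\psi_t(x_t)\prod_{u\in\Gamma_t\setminus s}m^i_{ut}(x_t),\qquad m^{i+1}_{ts}(x_s)\propto\sum_{x_t}\psi_{ts}(x_t,x_s)M^i_{ts}(x_t).\tag{1}$$

The products $M_{ts}$ are normalized to sum to one, and messages are identified up to scale. Initial messages are positive, so all later ones are too. We say that *BP converges* if there is a positive fixed point which is the limit of (1) from every positive initialization. It is then the only positive fixed point.

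The beliefs are $b_t\propto\psi_t\prod_{u\in\Gamma_t}m_{ut}$ and $b_{ts}\propto\psi_{ts}M_{ts}M_{st}$. At a fixed point, $b_{ts}$ has marginals $b_t$ and $b_s$.

### 2.2 Computation Trees

The depth-$n$ computation tree at $t$ has one node for each non-backtracking walk from $t$ of length at most $n$. It inherits its potentials from the graph, except that a level-$n$ copy of $v$ with parent $v'$ has single-node potential $M^0_{vv'}$. Exact inference on this tree delivers the messages $m^n_{ut}$ to the root (Tatikonda and Jordan, 2002).

### 2.3 Message Errors

Following Ihler et al. (2005), we compare a run $\hat m^i$ of BP with a positive fixed point $m$ through the ratios $e^i_{ts}=\hat m^i_{ts}/m_{ts}$. Dividing (1) by the fixed-point equations gives

$$E^i_{ts}=\prod_{u\in\Gamma_t\setminus s}e^i_{ut},\qquad e^{i+1}_{ts}(x_s)\propto\sum_{x_t}b_{ts}(x_t\mid x_s)\,E^i_{ts}(x_t).\tag{2}$$

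Thus errors are multiplied at nodes and averaged along edges.

## 3. Overview of Results

After optimizing over single-node factors, the strength used by Ihler et al. is

$$\tau_{st}=\frac{\sqrt\Theta-1}{\sqrt\Theta+1},\qquad\Theta=\max_{a,b,c,d}\frac{\psi_{st}(a,b)\,\psi_{st}(c,d)}{\psi_{st}(a,d)\,\psi_{st}(c,b)}.$$

Their Theorem 11 states that, for positive potentials, BP converges if

$$\max_{(s,t)\in\mathcal E}\ \sum_{u\in\Gamma_t\setminus s}\tau_{ut}<1.\tag{3}$$

For edge weights $c$, let $N[c]$ be the matrix indexed by directed edges whose $(ts,ut)$ entry is $c_{ut}$ for $u\in\Gamma_t\setminus s$, all other entries being zero. Mooij and Kappen (2007) showed that it suffices for $N[\tau]$ to have spectral radius less than one.

Our main condition uses the beliefs of any one positive fixed point:

$$\max_t\sum_{u\in\Gamma_t}\epsilon_{ut}<1,\qquad\text{where}\qquad\frac1{1-\epsilon_{st}}=\max_{x_s,x_t}\frac{b_{st}(x_s,x_t)}{b_s(x_s)\,b_t(x_t)}.\tag{4}$$

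It places no lower bound on $b_{st}$. Although it is evaluated at a single point, it controls the iteration globally. We prove the following.

1. Condition (4) implies geometric convergence of BP. Convergence persists at equality if every $\epsilon_{st}<1/2$ (Theorem 4).
2. For every list of strengths in $(0,1/2)$ with sum greater than one, BP fails on some model having those strengths at each node (Theorem 6).
3. Under (4), bounded errors introduced at every iteration have a bounded effect on the beliefs (Theorem 7).
4. A condition of the same form can be checked from the potentials and local evidence alone. When the edge strengths are equal, it requires strength at most $1/(\Delta+2)$, and no bound above $1/\Delta$ would suffice (Theorem 9).
5. In the Mooij–Kappen condition, each $\tau_{st}$ may be replaced by a coefficient which is never larger and can be smaller by an unbounded factor (Theorem 10 and Lemma 11).

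Conditions (3) and (4) are not comparable in general. Condition (4) gains an unbounded factor on the models of Section 5.2, whereas (3) is better for attractive Potts potentials with three or more states on regular graphs. The result which contains (3) and its spectral version for every positive model is Theorem 10.

## 4. Power-Mean Range Measure

Let $\nu$ be a positive probability vector and $e$ a positive function. For $p>0$ define

$$\Lambda_p(e)=\frac1p\log\mathbb E_\nu[e^p]-\mathbb E_\nu[\log e].\tag{5}$$

This is the log-ratio of the $p$th power mean of $e$ to its geometric mean. For a function of $x_t$ we always take $\nu=b_t$, the fixed-point belief.

### 4.1 Motivation

The dynamic range compares the largest and smallest values of an error. The measure (5) is also invariant to scale, but it weights each state by its belief. It is nondecreasing in $p$, and is a rescaled Kullback–Leibler divergence.

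**Lemma 1.** *Let $\nu_p\propto\nu e^p$. Then $p\Lambda_p(e)=D(\nu\|\nu_p)$. Consequently, with functions identified up to scale, the sublevel sets of $\Lambda_p$ are compact, and $\Lambda_p(e)\to0$ if and only if $e$ tends to a constant.*

*Proof.* The identity is immediate from (5). The map $e\mapsto\nu_p$ is a homeomorphism onto the open simplex. There $D(\nu\|\cdot)$ is continuous, vanishes only at $\nu$, and tends to infinity at the boundary. ∎

### 4.2 Additivity and Error Contraction

We first treat the product in (2).

**Theorem 2.** *If $\sum_u1/P_u\le1/p$, then $\Lambda_p(\prod_ue_u)\le\sum_u\Lambda_{P_u}(e_u)$.*

*Proof.* Apply Hölder's inequality to the first term of (5). The second term is additive. ∎

Taking a product therefore lowers the exponent that we control. Averaging along a weak edge raises the exponent again, and also contracts the error.

**Theorem 3.** *Let $\pi(x,y)$ be a distribution with positive marginals $\nu,\nu'$ such that $(1-\epsilon)\pi(x,y)\le\nu(x)\nu'(y)$, where $0<\epsilon<1$. Put*

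$$p=\frac3{2(1-\epsilon)},\qquad P=\frac3{2\epsilon}.$$

*For positive $E$, let $e(y)=\sum_x\pi(x\mid y)E(x)$. Measuring $E$ under $\nu$ and $e$ under $\nu'$, we have*

$$\frac{\Lambda_P(e)}{\epsilon}\le\frac{\Lambda_p(E)}{1-\epsilon}.\tag{6}$$

*If $\epsilon<1/2$ and $E$ is not constant, the inequality is strict.*

*Proof.* See Appendix A. ∎

The factor $3/2$ is dictated by the Potts example below. There the two sides of (6) agree to second order near a constant $E$, and this factor makes their third-order terms agree too.

## 5. Applying the Power-Mean Range to Graphs with Cycles

An edge with $\epsilon_{st}=0$ has a potential of product form, which can be absorbed into $\psi_s$ and $\psi_t$. We therefore assume $\epsilon_{st}>0$, and write $p_{st},P_{st}$ for the exponents of Theorem 3.

### 5.1 Convergence of Loopy Belief Propagation

We allow any schedule which updates each message infinitely often from the current values of the others. A *round* is a stretch of updates in which every message is recomputed at least once. One parallel iteration is a round. After $i$ rounds, set

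$$V^i=\max_{(t,s)}\frac{\Lambda_{P_{ts}}(e^i_{ts})}{\epsilon_{ts}},\qquad\text{and let}\qquad\lambda=\max_{(t,s)}\frac{\sum_{u\in\Gamma_t\setminus s}\epsilon_{ut}}{1-\epsilon_{ts}}.$$

**Theorem 4 (BP convergence).** *Suppose that some positive fixed point satisfies (4). Then $\lambda<1$, and BP converges to that fixed point under every such schedule. The beliefs $\hat b^i_t$ after $i$ rounds satisfy*

$$D(b_t\|\hat b^i_t)\le V^i\le\lambda^iV^0.$$

*BP also converges if the sums in (4) are at most one and every $\epsilon_{st}<1/2$.*

*Proof.* In both cases $\sum_{u\in\Gamma_t\setminus s}\epsilon_{ut}\le1-\epsilon_{ts}$, with strict inequality under (4). This says that $\lambda\le1$ and that $\sum_{u\in\Gamma_t\setminus s}1/P_{ut}\le1/p_{ts}$.

Suppose the current errors satisfy $\Lambda_{P_{ut}}(e_{ut})\le\epsilon_{ut}V$ on all directed edges. By (2) and Theorems 3 and 2, an updated error satisfies

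$$\frac{\Lambda_{P_{ts}}(e_{ts})}{\epsilon_{ts}}\le\frac{\Lambda_{p_{ts}}(E_{ts})}{1-\epsilon_{ts}}\le\frac{\sum_{u\in\Gamma_t\setminus s}\epsilon_{ut}V}{1-\epsilon_{ts}}\le\lambda V.\tag{7}$$

Hence no update increases the maximum, and $V^{i+1}\le\lambda V^i$. Since $\sum_{u\in\Gamma_t}1/P_{ut}\le2/3$, Lemma 1 and Theorem 2 also give

$$D(b_t\|\hat b^i_t)=\Lambda_1\Big(\prod_{u\in\Gamma_t}e^i_{ut}\Big)\le\sum_{u\in\Gamma_t}\epsilon_{ut}V^i\le V^i.$$

If $\lambda<1$, then $V^i\to0$ and the messages converge by Lemma 1.

In the remaining case $V^i$ decreases to a limit $c$. For each $i$, choose a message attaining $V^{i+1}$, together with the product $E_{ts}$ from which it was computed. By (7) and Lemma 1, there is a subsequence along which the edge is fixed and these products converge to some positive $E$. In the limit,

$$c=\frac{\Lambda_{P_{ts}}(e)}{\epsilon_{ts}}\le\frac{\Lambda_{p_{ts}}(E)}{1-\epsilon_{ts}}\le c.$$

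The strict part of Theorem 3 forces $E$ to be constant, so $c=0$. ∎

To compare the forms of (3) and (4), put $\kappa_{st}=\max b_{st}/(b_sb_t)-1$, so that $\epsilon_{st}=\kappa_{st}/(1+\kappa_{st})$. Then (3) with $\kappa$ in place of $\tau$ implies (4). Indeed, if $s$ minimizes $\kappa_{st}$ over $\Gamma_t$, then

$$\sum_{u\in\Gamma_t}\epsilon_{ut}\le\frac{\kappa_{st}+\sum_{u\in\Gamma_t\setminus s}\kappa_{ut}}{1+\kappa_{st}}<1.$$

### 5.2 Examples and Tightness

For many models a fixed point is known in advance.

**Corollary 5.** *Suppose the $\psi_t$ are constant, and each $\psi_{st}$ has constant row sums and constant column sums. Then Theorem 4 applies with*

$$\epsilon_{st}=1-\frac{\operatorname{mean}\psi_{st}}{\max\psi_{st}}.$$

*Proof.* Constant messages form a fixed point, with $b_t$ uniform and $b_{st}\propto\psi_{st}$. ∎

For example, let $\psi_{st}=1-(1-w)A_{st}$ with $0\le w<1$, where $A_{st}$ is any $q\times q$ zero-one matrix having $k$ ones in each row and column, and $0<k<q$. The matrices may differ from edge to edge. Then $\epsilon_{st}=(1-w)k/q$, while $\tau_{st}=(1-w)/(1+w)$ regardless of $k$ and $q$. On a $\Delta$-regular graph the conditions read as follows.

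| Method | Convergence is guaranteed when |
|---|---|
| Ihler et al. (2005) | $1-w<2/\Delta$ |
| Mooij and Kappen (2007) | $1-w<2/\Delta$ |
| Theorem 4 | $1-w<q/(k\Delta)$ |

The gain is a factor $q/(2k)$, and hard constraints ($w=0$) are covered when $q>k\Delta$.

Taking $A_{st}$ to be the identity gives the antiferromagnetic Potts model. For a common $w$ we recover the threshold $1-q/\Delta$ of Wu et al. (2026), and we claim no novelty for that case. Our condition remains exact when the strengths differ.

**Theorem 6 (Tightness).** *Let $\mathcal E$ be a disjoint union of $\Delta$ perfect matchings, and let the $\psi_t$ be constant. Give matching $j$ the $q$-state Potts potential with parameter $w_j\in[0,1)$, and suppose that $\epsilon_j=(1-w_j)/q<1/2$. Then parallel BP converges if and only if $\sum_j\epsilon_j\le1$.*

*Proof.* Sufficiency is Corollary 5. For necessity we adapt the usual instability argument for equal strengths (see Bencs et al., 2023).

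Let every message along matching $j$ be proportional to $(\exp h_j,1,\dots,1)$. BP preserves this form and acts by $h_j\mapsto f_j(\sum_{l\ne j}h_l)$, where

$$f_j(h)=\log\frac{w_j\exp h+q-1}{\exp h+w_j+q-2}.$$

Each $f_j$ is decreasing, with $f_j(0)=0$ and $f_j'(0)=-\epsilon_j/(1-\epsilon_j)$. If $\sum_l\epsilon_l>1$, then $|f_j'(0)|\sum_{l\ne j}\epsilon_l>\epsilon_j$ for every $j$. For small $\delta>0$, the iteration therefore maps each of the sets $\{h_j\ge\delta\epsilon_j\ \forall j\}$ and $\{h_j\le-\delta\epsilon_j\ \forall j\}$ into the other. An orbit starting in either set does not converge. ∎

With $q=2$, the $\epsilon_j$ may be any numbers in $(0,1/2)$.

### 5.3 Additional Message Errors

The same argument controls approximate message passing. Write $\operatorname{osc}f=\max f-\min f$.

**Theorem 7.** *Suppose $\sum_{u\in\Gamma_t}\epsilon_{ut}\le1-\gamma$ for all $t$, with $\gamma>0$. At each parallel iteration, let every product $\hat M_{ts}$ be multiplied by an arbitrary positive function $\xi$ with $\operatorname{osc}\log\xi\le\delta$. Then*

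$$D(b_t\|\hat b^i_t)\le(1-\gamma)^iV^0+\frac{3\delta^2}{16\gamma^2}.$$

*Proof.* Let $V^*=3\delta^2/(16\gamma^2)$ and $Q=3/(2\gamma)$. Hoeffding's lemma gives $\Lambda_Q(\xi)\le Q\delta^2/8=\gamma V^*$. Theorem 2 still applies with this extra factor, so the bound (7) becomes

$$\frac{(1-\epsilon_{ts}-\gamma)V^i+\gamma V^*}{1-\epsilon_{ts}}\le V^*+(1-\gamma)\max(V^i-V^*,0).$$

Iterate, and use $D(b_t\|\hat b_t^i)\le V^i$ as before. ∎

## 6. Variance Measures

With general local evidence, a fixed point may not be known beforehand. We now obtain conditions which do not refer to one, by measuring infinitesimal errors through their variance.

### 6.1 Local Evidence and Parameterization

Scale the potentials so that each $\psi_t$ is a probability vector and $0\le\psi_{tu}\le1$. Any factorization of the model with these properties may be used. Put $A_{tu}=1-\psi_{tu}$ and

$$\eta_{tu}=\max_{x_u}\sum_{x_t}\psi_t(x_t)A_{tu}(x_t,x_u).\tag{8}$$

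For a hard constraint, $\eta_{tu}$ is the largest share of the evidence at $t$ that one state of $u$ can exclude. In general $\eta_{tu}\ne\eta_{ut}$.

Given two initializations, interpolate linearly between their logarithms with a parameter $\theta\in[0,1]$. Let $F^i_{ts}=\partial_\theta\log M^i_{ts}$ and $g^i_{ts}=\partial_\theta\log m^i_{ts}$. Up to additive constants, $F^i_{ts}=\sum_{u\in\Gamma_t\setminus s}g^i_{ut}$, and each value of $g^{i+1}_{ts}$ is an average of $F^i_{ts}$.

**Lemma 8.** *Suppose that for every pair of initializations, $\max_{(t,s)}\operatorname{osc}g^i_{ts}$ tends to zero geometrically, uniformly in $\theta$. Then BP converges.*

*Proof.* Integrating over $\theta$ shows that any two runs approach each other geometrically in the complete metric $\max_{(t,s)}\operatorname{osc}\log(m_{ts}/\tilde m_{ts})$. Applied to the runs started at $m^0$ and $m^1$, this shows that $(m^i)$ is Cauchy. Its limit is a positive fixed point, and every other run has the same limit. ∎

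### 6.2 A Condition on the Potentials

The next proof extends to general potentials and evidence an estimate used for colorings by Chen et al. (2023) and for the Potts model by Bencs et al. (2025). Chen and Liu (2026) use a related condition on $1-\psi$ to study Glauber dynamics.

**Theorem 9.** *Let $\eta=\max_{(t,u)}\eta_{tu}$. BP converges if*

$$\max_{(t,s)}\sum_{u\in\Gamma_t\setminus s}\eta_{tu}\le1-3\eta.$$

*Proof.* We may assume $0<\eta\le1/3$. Write $S=1-3\eta$ and $L(a)=-\log(1-a)/a$. The function $L$ is increasing, $1\le L(a)\le(1-a)^{-1/2}$, and $(1-a)^2L(a)$ is decreasing. Sums and products over $u$ run over $\Gamma_t\setminus s$.

Scale the messages as $m^{i+1}_{ut}=1-a^i_{ut}$, where $a^i_{ut}(x_t)=\sum_{x_u}A_{tu}(x_t,x_u)M^i_{ut}(x_u)$. By (8), $\mathbb E_{\psi_t}a^i_{ut}\le\eta_{tu}$. For $i\ge1$ we have

$$M^i_{ts}=\frac1Z\,\psi_t\prod_u(1-a^{i-1}_{ut}),\qquad\text{and hence}\qquad a^i_{ts}\le\frac\eta Z.$$

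*Bounding the messages.* The union bound gives $Z\ge3\eta$, so $a^i\le1/3$ for $i\ge1$. If all $a^{i-1}\le\alpha$, Jensen's inequality gives $Z\ge\exp(-SL(\alpha))$, and so $a^i\le\eta\exp(SL(\alpha))$. We apply this three times, writing $\mathrm e$ for Euler's number.

- Since $L(1/3)<\log4$, we have $a^i\le4\eta$ for $i\ge2$.
- If $\eta\le1/9$, then $SL(4\eta)\le S/\sqrt{1-4\eta}\le1$. Otherwise $SL(1/3)\le1$. Hence $a^i\le\mathrm e\eta$ for $i\ge3$.
- Since $SL(\mathrm e\eta)\le\sqrt S\le1-3\eta/2$, we have $a^i\le\alpha:=\eta\,\mathrm e^{1-3\eta/2}$ for $i\ge4$.

From now on $L=L(\alpha)$. Note that $SL\le1$.

*Bounding the variance.* Let $I^i_{ts}$ be the variance of $F^i_{ts}$ under $M^i_{ts}$, under which it has mean zero. Fix $i\ge5$, abbreviate $a_u=a^{i-1}_{ut}$, and put

$$k_u=\sum_{x_u}A_{tu}M^{i-1}_{ut}(F^{i-1}_{ut})^2,\qquad T=-\sum_u\log(1-a_u).$$

By (8), $\mathbb E_{\psi_t}k_u\le\eta_{tu}I^{i-1}_{ut}$. The Cauchy–Schwarz inequality gives first $(\partial_\theta a_u)^2\le a_uk_u$, and then

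$$\Big(\sum_u\frac{\partial_\theta a_u}{1-a_u}\Big)^2\le\sum_u\frac{a_u}{(1-a_u)^2}\ \sum_uk_u\le\frac{T}{(1-\alpha)^2L}\sum_uk_u.$$

Average this under $M^i_{ts}=\psi_t\mathrm e^{-T}/Z$ and use $T\mathrm e^{-T}\le1/\mathrm e$. We obtain

$$I^i_{ts}\le\frac{S\,\mathrm e^{SL-1}}{(1-\alpha)^2L}\max I^{i-1}\le\frac{(1-3\eta)\,\mathrm e^{-3\eta}}{(1-\alpha)^2}\max I^{i-1}.$$

The second step holds because $\mathrm e^{S\ell}/\ell$ decreases on $1\le\ell\le L$. The last coefficient is less than one, since

$$\sqrt{1-3\eta}+\mathrm e\eta\le1+(\mathrm e-\tfrac32)\eta<\mathrm e^{3\eta/2}.$$

Finally, $I^4$ is bounded on $\theta\in[0,1]$, and $M^i_{ts}\ge(2/3)^\Delta\psi_t$ for $i\ge2$. Hence $\operatorname{osc}g^{i+1}_{ts}\le\operatorname{osc}F^i_{ts}$ decays geometrically, and Lemma 8 applies. ∎

In particular, $\eta\le1/(\Delta+2)$ suffices. In Theorem 6 we have $\eta_{tu}=\epsilon_{tu}$, so for $\Delta\ge3$ no bound larger than $1/\Delta$ would suffice.

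### 6.3 A Spectral Condition

The *maximal correlation* of a joint distribution is the largest correlation between a function of one variable and a function of the other. It equals the $L^2$ norm of conditional expectation on functions of mean zero. Correlations of beliefs were used by Watanabe and Fukumizu (2011) to study uniqueness, and by Martin et al. (2012) to study local stability. We combine them with a set-valued recursion, like that of Mooij and Kappen for binary evidence, to obtain global convergence.

Let $\mathcal Q^0_{ts}$ consist of all positive distributions of $x_t$. Let $\mathcal Q^{k+1}_{ts}$ consist of the distributions proportional to

$$\psi_t\prod_{u\in\Gamma_t\setminus s}\ \sum_{x_u}\psi_{ut}M_u,\qquad M_u\in\mathcal Q^k_{ut}.$$

Define $\sigma^{(k)}_{ts}$ as the supremum of the maximal correlations of the distributions proportional to $\psi_{ts}MM'$, over $M\in\mathcal Q^k_{ts}$ and $M'\in\mathcal Q^k_{st}$.

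**Theorem 10.** *Suppose the potentials are positive. If $N[\sigma^{(k)}]$ has spectral radius less than one for some $k$, then BP converges.*

*Proof.* Consider the distribution on the depth-$n$ computation tree at $t$, with $n>k$. Differentiating the partition function of the branch through $u$ gives, up to a constant,

$$g^n_{ut}(x_t)=\sum_v\mathbb E\big[F^0_{vv'}(x_v)\mid x_t\big],$$

where $v$ ranges over the level-$n$ nodes of that branch. The variables on the path from the root to $v$ form a Markov chain. The standard deviation of the term for $v$ is therefore at most $\operatorname{osc}F^0_{vv'}$ times the product of the maximal correlations along the path.

By induction on $j$, a tree node at level at most $n-j$ sends toward each of its neighbors a product belonging to the corresponding set $\mathcal Q^j$. So the first $n-k$ correlations on the path are bounded by $\sigma^{(k)}$. The others are at most one.

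Summing over $v$, the standard deviation of $g^n_{ut}$ is at most a constant times $\Delta^k\|N[\sigma^{(k)}]^{\,n-k-1}\|_\infty$, which decays geometrically. Because the potentials are positive, the root marginal is bounded below uniformly in $n$ and $\theta$. Hence $\operatorname{osc}g^n_{ut}$ also decays geometrically, and Lemma 8 applies. ∎

**Lemma 11.** *For positive potentials, $\sigma^{(k)}_{ts}\le\tau_{ts}$ for every $k$. Moreover, if $\eta_t=\sum_{u\in\Gamma_t}\eta_{tu}$ and the corresponding sum $\eta_s$ are both less than one, then*

$$\sigma^{(1)}_{ts}\le\sqrt{\frac{\eta_{ts}\,\eta_{st}}{(1-\eta_t)(1-\eta_s)}}.\tag{9}$$

*Proof.* Let $\pi=\psi_{ts}MM'/z$, which has the same cross-ratios as $\psi_{ts}$. By the inequality of Hopf (1963), each of its two conditional expectation operators contracts $\operatorname{osc}$ by the factor $\tau_{ts}$. The squared maximal correlation, if nonzero, is an eigenvalue of their composition with a nonconstant eigenfunction. It is therefore at most $\tau_{ts}^2$.

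For (9), let $\omega=A_{ts}MM'$, a measure of mass at most one. Let $f(x_t)$ and $h(x_s)$ have mean zero under $\pi$. Then $M(f)=\omega(f)$ and $M'(h)=\omega(h)$, so

$$-z\,\mathbb E_\pi[fh]=\omega(fh)-\omega(f)\,\omega(h).$$

The right side is a positive semidefinite bilinear form. By Cauchy–Schwarz its square is at most $\omega(f^2)\,\omega(h^2)$.

With $a=\sum_{x_t}A_{ts}M$ we have $\omega(h^2)/z=\mathbb E_\pi[h^2a/(1-a)]$. For $M\in\mathcal Q^1_{ts}$, the union bound gives $a\le\eta_{ts}/(1-\eta_t+\eta_{ts})$, that is, $a/(1-a)\le\eta_{ts}/(1-\eta_t)$. The same argument applies to $f$, and (9) follows. ∎

Thus each $\tau_{ts}$ in (3), or in the Mooij–Kappen matrix, may be replaced by the smaller of $\tau_{ts}$ and the bound (9), edge by edge. In the example of Section 5.2, the bound (9) tends to zero as $q$ grows, while $\tau_{ts}$ stays fixed.

## 7. Conclusions and Future Directions

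An upper bound on the pairwise beliefs at one fixed point is enough to make that fixed point attract every positive initialization. The resulting condition applies to all finite pairwise models and has the best possible constant. Variance estimates give related conditions on the potentials themselves, one of which extends the Mooij–Kappen condition.

We have not proved that (6) holds for every positive potential with $\epsilon=\tau/(1+\tau)$. If it does, Theorem 4 could use the smaller of the two strengths on each edge and would itself contain (3). We also do not know whether $1/(\Delta+2)$ in Section 6.2 can be raised to $1/\Delta$.

## Appendix A. Proof of Theorem 3

Apart from the quantities in Theorem 3, symbols in this appendix are local to it. Inequality (6) is equivalent to $P\Lambda_P(e)\le p\Lambda_p(E)$.

If $\epsilon\ge1/2$, then $1<P\le p$. Jensen's inequality for $v^P$ and $-\log v$ gives $\Lambda_P(e)\le\Lambda_P(E)\le\Lambda_p(E)$, which suffices.

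From now on let $\epsilon<1/2$ and $\kappa=\epsilon/(1-\epsilon)\in(0,1)$. Then

$$p=\tfrac32(1+\kappa),\qquad P=p/\kappa.$$

Define $T(v)=1+\kappa-\kappa v$, so that $\epsilon v+(1-\epsilon)T(v)=1$. We will reduce the theorem to a comparison between a random variable and its image under $T$. This comparison rests on two scalar lemmas.

**Lemma 12.** *For $0<z<1$ let $r=1+z/\kappa$, $m=1-z$ and $n=1+\kappa z$, and put*

$$A=r^{p-1}-n^{P-1},\qquad B=\frac1n-\frac1r,\qquad C=m^{p-1}-m^{P-1},\qquad S=\epsilon r^p+(1-\epsilon)m^p.$$

*Then $S$ is increasing in $z$, and $C<A+SB$.*

*Proof.* Write $u=3z/2$ and $w=rn-1=(\kappa+1/\kappa)z+z^2$. Then $B=(r-n)/(1+w)>0$.

*Step 1: an upper bound on $C$.* Let $\ell=-\log m$ and $\gamma=(P-p)/2=\frac34(1/\kappa-\kappa)$. We use $1-\exp(-2x)\le2x/(1+x)$ for $x\ge0$, and $z\le\ell\le z/\sqrt m$. These give

$$C=\sqrt m\,\exp(-\tfrac32\kappa\ell)\big(1-\exp(-2\gamma\ell)\big)\le\frac{2\gamma z}{\exp(\frac32\kappa z)(1+\gamma z)}.$$

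The numerator equals $\frac32(r-n)$. Expanding to second order, the denominator is at least $1+\frac34(\kappa+1/\kappa)z+\frac98z^2\ge1+\frac34w$. Therefore

$$\frac CB\le2-\frac2{4+3w}.\tag{10}$$

*Step 2: a lower bound on $S$.* With $k=p-1=(1+3\kappa)/2$ we have $S'=\frac32(r^k-m^k)$. We claim that $r^k-m^k\ge3z$.

If $k\ge1$, then $r^k\ge1+kz/\kappa\ge1+2z$ and $m^k\le1-z$, which proves the claim.

If $k<1$, put $j=1/k\in(1,2)$, so that $1+1/\kappa=(2+2j)/(2-j)$. This expression equals $4$ at $j=1$, and its logarithmic derivative is $3/((1+j)(2-j))\ge3/2>\log4$. Hence $(1+1/\kappa)^k\ge4$. Concavity in $z$ now gives $r^k\ge1+3z$, and $m^k\le1$.

Thus $S$ is increasing, and integration from $z=0$ gives

$$S\ge1+u^2.\tag{11}$$

*Step 3: the case $u\le1$.* Let $G=(p-1)\log r-(P-1)\log n$, so that $A=n^{P-1}(\exp G-1)$. Differentiation gives

$$G'=\frac{1-3z}2\cdot\frac Bz,\qquad\Big(\log\frac rn\Big)'=\frac Bz=\frac{1/\kappa-\kappa}{rn}.\tag{12}$$

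Both factors of $G'$ are decreasing, and the mean of the first over $[0,z]$ is $\theta:=(1-u)/2$. Chebyshev's integral inequality yields $G\ge\theta\log(r/n)$. Since $0\le\theta\le1/2$, convexity of $v^{\theta-1}$ gives

$$A\ge n^{P-1-\theta}(r^\theta-n^\theta)\ge n^{P-1-\theta}\,\theta\,(r-n)\Big(\frac{r+n}2\Big)^{\theta-1}.$$

By Bernoulli's inequality,

$$n^{P-1-\theta}\ge n^{3/(2\kappa)}\ge1+u,\qquad\Big(\frac{r+n}2\Big)^{1-\theta}\le\Big(1+\frac w2\Big)^{1-\theta}\le1+\frac{(1+u)w}4.$$

Hence $A/B\ge2(1-u^2)(1+w)/(4+(1+u)w)$. Combining this with (10) and (11), we find

$$S+\frac{A-C}B\ge\frac{8u^2+(-2u+2u^2+4u^3)w+3(1-u)(1-u^2)w^2}{(4+3w)\,(4+(1+u)w)}.$$

With $y=(1-u)w$, the numerator is at least $8u^2-2uy+3y^2$, which is positive.

*Step 4: the case $u>1$.* Keep $G$ and $\theta=(1-u)/2$ as above. We first show that $G\ge\theta B$ on $[0,1]$.

By (12), $(G-\theta B)'=\theta\,(B/z-B')$. The second factor is nonnegative because $B/z$ decreases. So $G-\theta B$ starts at zero, increases until $z=2/3$, and then decreases. It is enough to check $z=1$, where $\theta=-1/4$.

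With $\mu=2+\kappa+1/\kappa\ge4$,

$$\frac{4z}{(1+z)^2}\le\frac{B(z)}{B(1)}=\frac{\mu z}{(1-z)^2+\mu z}\le1.$$

Consequently, by (12),

$$\frac{2G(1)}{B(1)}\ge\int_0^{1/3}\frac{4(1-3z)}{(1+z)^2}\,dz+\int_{1/3}^1\Big(\frac1z-3\Big)dz=2-12\log\frac43+\log3.$$

The right side is $-0.353\ldots>-1/2$, as required.

Next, $n^{P-1}$ is convex in $z$ and equals $1$ at $z=0$. At $z=1$ its logarithm is

$$\frac{3+\kappa}{2\kappa}\log(1+\kappa)\le\frac{3+\kappa}{2\sqrt{1+\kappa}}\le\frac32<\log5.$$

Thus $n^{P-1}\le1+4z\le2(1+u)$. Since $\theta<0$,

$$A\ge n^{P-1}G\ge n^{P-1}\theta B\ge(1-u^2)B.$$

By (10) and (11), $S+A/B\ge2>C/B$. ∎

**Lemma 13.** *Let $1<R<1/\epsilon$, and let $0<s\le1$ satisfy $s\,[\epsilon R^p+(1-\epsilon)T(R)^p]\le1$. Define*

$$H(v)=s\big(v^p-T(v)^P\big)-p\log v+P\log T(v).$$

*Then $H(1)=0$, $H$ is convex on $(0,1]$, and $\kappa H(v)+H(T(v))>0$ for $1<v\le R$.*

*Proof.* Clearly $H(1)=0$. Writing $T=T(v)$ and using $\kappa P=p$, we have

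$$H'/p=s(v^{p-1}+T^{P-1})-v^{-1}-T^{-1},$$

$$H''/p=s\big[(p-1)v^{p-2}-(p-\kappa)T^{P-2}\big]+v^{-2}-\kappa T^{-2}.$$

Let $v\le1$, so that $T\ge1$. The second expression is affine in $s$ and is nonnegative at $s=0$. It therefore suffices to treat $s=1$.

Write $T=\exp(\kappa t)$ with $t\ge0$. Convexity gives $T\le v^{-\kappa}$, so $v\le\exp(-t)$. The function $(p-1)v^{p-2}+v^{-2}$ decreases on $(0,1]$, because $(p-1)(p-2)\le2$. Replacing $v$ by $\exp(-t)$ in these two terms, and setting $X=\exp((1+\kappa)t/2)\ge1$, we obtain

$$T^2H''/p\ge X^4-(p-\kappa)X^3+(p-1)X-\kappa=(X-1)^2\Big(X^2+\frac{1-\kappa}2X-\kappa\Big)\ge0.$$

For the last claim put $z=\kappa(v-1)\in(0,1)$. In the notation of Lemma 12, $v=r$, $T(v)=m$ and $T(m)=n$. Hence

$$\frac d{dv}\big[\kappa H(v)+H(T(v))\big]=\kappa\big[H'(r)-H'(m)\big]=\kappa p\,\big[B-s(C-A)\big]>\kappa pB\,(1-sS).$$

Since $S$ is increasing, the hypothesis on $s$ gives $sS\le1$ for $v\le R$. Integrating from $v=1$ completes the proof. ∎

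We can now prove the theorem. Constant $E$ gives equality in (6), so assume that $E$ is not constant, and scale it so that $\mathbb E_\nu E=1$.

*Passing to the complementary kernel.* Define

$$K(x,y)=\frac1\kappa\Big(1+\kappa-\frac{\pi(x,y)}{\nu(x)\nu'(y)}\Big),\qquad U(y)=\sum_x\nu(x)K(x,y)E(x).$$

The hypothesis on $\pi$ gives $0\le K\le1/\epsilon$, and $K$ has mean one in each variable. Moreover $e=T(U)$. Viewing $U$ and $E$ as random variables under $\nu'$ and $\nu$, Jensen's inequality gives $\mathbb E\phi(U)\le\mathbb E\phi(E)$ for every convex $\phi$.

*Flattening the largest values.* Let $E^*$ be the decreasing rearrangement of $E$ on $[0,1]$, and let $R$ be its mean over $[0,\epsilon]$. Then $R>1$. The mean of $E^*$ over $(\epsilon,1]$ is $T(R)$, which is positive, so $R<1/\epsilon$. Since $0\le K\le1/\epsilon$ and $K$ has mean one, $U\le R$.

Let $W$ equal $R$ on $[0,\epsilon]$ and $E^*$ on $(\epsilon,1]$. We claim that

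$$\mathbb E\phi(U)\le\mathbb E\phi(W)\le\mathbb E\phi(E)\qquad\text{for convex }\phi.\tag{13}$$

The second inequality is Jensen's. Since the means agree, the first follows once we show $\mathbb E(U-t)_+\le\mathbb E(W-t)_+$ for all $t$. Let $c$ be the right limit of $E^*$ at $\epsilon$.

- For $t\le c$, the right side equals $\mathbb E(E-t)_+$, so the inequality holds.
- For $t\ge R$, both sides vanish.
- On $[c,R]$ the right side is affine and the left side is convex, so the inequality follows from the endpoints.

This proves (13). Apply its first inequality to $T(v)^P$ and $-\log T(v)$ on $(0,R]$, and its second to $v^p$ and $-\log v$. We obtain

$$\Lambda_P(e)\le\Lambda_P(T(W)),\qquad\Lambda_p(W)\le\Lambda_p(E).$$

*Comparing $W$ with $T(W)$.* Let $s=1/\mathbb EW^p$. By Jensen's inequality, $s$ and $R$ satisfy the hypotheses of Lemma 13. Using $-\log x\ge1-x$ at $x=s\,\mathbb ET(W)^P$, we have

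$$p\Lambda_p(W)-P\Lambda_P(T(W))\ge\mathbb EH(W).$$

It remains to show that $\mathbb EH(W)>0$.

Let $v_0=T(R)\in(0,1)$, and let $\mathcal L$ be the tangent line to $H$ at $v_0$. By convexity, $H\ge\mathcal L$ on $(0,1]$. To extend this to $(1,R]$, let $\chi$ be the line through $(v_0,H(v_0))$ and $(1,0)$. Then $H\le\chi$ on $[v_0,1]$, and $\chi\ge\mathcal L$ on $[v_0,\infty)$. For $1<v\le R$ we have $T(v)\in[v_0,1)$, so Lemma 13 gives

$$H(v)\ge-\frac{H(T(v))}\kappa\ge-\frac{\chi(T(v))}\kappa=\chi(v)\ge\mathcal L(v).$$

On $(\epsilon,1]$ the variable $W$ takes values in $(0,R]$ and has mean $v_0$. Therefore

$$\mathbb EH(W)\ge\epsilon H(R)+(1-\epsilon)\mathcal L(v_0)=(1-\epsilon)\big[\kappa H(R)+H(T(R))\big]>0,$$

again by Lemma 13. This proves (6), with strict inequality. ∎
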